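# NEIGHBORLY MAPPINGS BY PIECEWISE LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mapping of a finite set is $k$-neighborly if every $k$ or fewer image points span a face containing no other image point. We ask how many arbitrary inputs in general position in $R^{(d)}$ a piecewise linear network can map in this way. Upper bounds are proved for all architectures. They are matched, up to an absolute constant factor, when the hidden layers are sufficiently wide in terms of $d$ and $k$. With one hidden layer, the matching construction reads the hidden outputs directly. With more, it needs $20k$ outputs, and the next-to-last hidden width must not exceed the square of the last. For wide layers of equal size, read directly, the capacity per weight has order $\max(1,d/k)$ with one or two hidden layers, and order $d$ with three or more.

## 1. INTRODUCTION

Alltop (Reference 1) traced the power of piecewise linear networks (PLNs) to their ability to change the order relations of a point set. He showed that two neurons can carry an interior point of a $(d+2)$-set to the exterior. He also gave a change of order that two hidden layers of width $d$ can make and one cannot.

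This paper determines the cost of removing all such relations at once. We require that every set of at most $k$ inputs become a face of the convex hull of the outputs. For $k=1$, every point must become exterior. Once this is done the hidden weights can be frozen, and any class of at most $k$ prototypes is recognized by one further neuron. The same requirement arises in retrieval, where any $k$ items should be the best matches to some linear query (Reference 2).

Let $N_k$ be the largest $N$ for which a given architecture can do this for all $N$-sets in general position. Let $\Lambda$ count the weights entering the last hidden layer, and $E$ those entering earlier hidden layers. Let $m$ be the output dimension. Our main result is

$$N_k\asymp\min\Big\{\,dE+\max(1,d/k)\,\Lambda,\ \ \frac mk\,(E+\Lambda)\Big\},\tag{1}$$

with absolute constants, under the width and output conditions in the abstract. Thus, for wide layers of equal size, a second hidden layer does not change the order of the capacity per weight, while a third multiplies it by $\min(k,d)$. The required width is polynomial in $d$ and $k$ for two or more hidden layers. For one hidden layer it comes from Ramsey's theorem and is very large.

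Earlier capacity results concern dichotomies and interpolation. References 3 through 5 give constructions using a constant number of weights per prescribed value, and Reference 6 shows that a linear number of weights is necessary even for dichotomies. For those problems depth helps on well-separated inputs (Reference 7), but changes only constants in the worst case (References 6 and 8). Interpolating onto a cyclic polytope (Reference 9) by the methods of References 4 and 5 gives a lower bound of order $(E+\Lambda)/k$ for $N_k$. With enough outputs, (1) exceeds this by a factor between $\max(d,k)$ and $dk$. We know of no earlier determination of $N_k$.

Several tools are borrowed. Lemma 1 is a standard duality for neighborly polytopes (see Reference 10). Lemma 2 adapts the dimension count of Reference 6. Lemma 3 is an expansion argument of the kind used in Reference 11. Thin slabs come from Reference 3 and gates from Reference 4, and Lemma 5 is a variant of the construction in Reference 5.

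Section 2 fixes notation. Section 3 proves the upper bounds, and Section 4 gives the constructions. The two longer proofs are in the appendixes.

## 2. DEFINITIONS AND NOTATION

A network of type $L^*=(d,L_1,\dots,L_K,m)$ has $K\ge1$ hidden layers, and we put $L_0=d$. Each hidden neuron applies the transfer function to an affine function of the preceding layer. The output layer is affine. The transfer function is either

$$p(t)=\max(-1,\min(1,t))\qquad\text{or}\qquad t_+=\max(0,t),$$

and all results hold for both. Counting biases as weights, let

$$E=\sum_{j=1}^{K-1}(L_{j-1}+1)L_j,\qquad \Lambda=(L_{K-1}+1)L_K,\qquad H=E+\Lambda .$$

The total number of weights is $\mathrm{Wgt}(L^*)=H+(L_K+1)m$. When $m\ge L_K$, the output layer may simply copy the last hidden layer.

A finite set $X\subset R^{(d)}$ is in *general position* if any $d+1$ or fewer of its points are affinely independent. A mapping $F:X\to R^{(m)}$ is *$k$-neighborly* if, for each $S\subset X$ with $|S|\le k$, some affine function of $F(x)$ is zero on $S$ and positive on $X\setminus S$.

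We write $N_k(L^*)$ for the largest $N$ such that every $N$-set in general position has a $k$-neighborly mapping computed by an $L^*$-network. Smaller sets then have such mappings too. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

Let $V$ be a linear space of functions on $X$ containing the constants. A *relation* of $V$ is a real function $\mu$ on $X$, positive at no more than $k$ points, such that $\sum_x\mu(x)f(x)=0$ for all $f\in V$. For affine functions and $k=1$, a nonzero relation places one point in the convex hull of others.

**LEMMA 1**

If the span of $1$ and the coordinates of $F$ has no nonzero relation, then $F$ is $k$-neighborly.

**Proof.** Suppose no member of the span is zero on $S$ and positive elsewhere. By the theorem of the alternative, the span is annihilated by a nonzero $\mu$ that is nonpositive off $S$. This is a relation. ∎

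We often use the following observation.

$(*)$ If $f\in V$ is nonnegative and vanishes where the relation $\mu$ is positive, then $\mu$ vanishes wherever $f>0$.

**EXAMPLE 1**

Suppose $V$ contains $h,h^2,\dots,h^{2k}$. Apply $(*)$ to $\prod_s(h-h(s))^2$, where $s$ runs over the positive points of $\mu$. It follows that $\mu$ is supported on at most $k$ level sets of $h$. By Lagrange interpolation, $\mu$ sums to zero on each of them. If $h$ is injective, then $\mu=0$. This is the cyclic polytope.

On a finite set, a rescaled $p$-neuron computes $t_+$. All constructions will therefore use $t_+$. A function on $X$ is *available* at a layer if it is an affine function of that layer's outputs. One neuron carries an available function to the next layer. If $u$ and $v$ are available and $u$ has no zero on $X$, then for large $M$

$$v\cdot\mathbf 1[u>0]=(Mu+v)_+-(Mu)_+ .$$

We call this pair of neurons a *gate*.

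## 3. LIMITS ON ORDER MODIFICATION

A neuron *bends* on an open ball of inputs if its argument takes values there on both sides of a breakpoint of the transfer function. Neurons before the last hidden layer are called *early*.

We use the following facts about semialgebraic sets (Reference 12, Chapter 2). Projection and closure do not raise dimension. The boundary of an open semialgebraic set has less than full dimension. A family with $D$ parameters and fibers of dimension at most $e$ has dimension at most $D+e$.

**LEMMA 2**

Fix $L^*$ and $Q$. For a dense set of $Q$-tuples of centers in $R^{(d)}$, sufficiently small balls about the centers have the following property. For all weights and every set $J$ of neurons in the last hidden layer, the number of balls on which an early neuron or a member of $J$ bends is at most

$$D=E+|J|(L_{K-1}+1).$$

**Proof.** These neurons depend on $D$ weights. A ball on which one of them bends meets the boundary of the set where its argument exceeds some breakpoint. For fixed weights, the union of these boundaries has dimension at most $d-1$.

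Consider the $Q$-tuples having at least $D+1$ entries in that union for some weights. They form a semialgebraic set of dimension at most $D+Qd-(D+1)<Qd$. Choose the centers outside the closures of these sets, for all $J$, and then take the radius small. ∎

**THEOREM 1**

Every architecture satisfies

$$N_k(L^*)\le C\big(dE+\max(1,d/k)\,\Lambda\big).\tag{2}$$

If $m\ge k$, it also satisfies

$$N_k(L^*)\le C\big((m/k)H+\mathrm{Wgt}(L^*)\big).\tag{3}$$

**Proof.** Fix positive integers $Q$ and $g$. Take $Q$ disjoint balls from Lemma 2 and call them *clusters*. Apply the lemma again to place $k$ disjoint smaller balls, called *sites*, inside each cluster. For any weights, at most $H$ sites have a neuron bending on them. Call the other sites *flat*.

We attach $g$ direction vectors to each site. Consider a polynomial mapping with $D$ parameters that assigns a vector to each of $s$ specified sites. Call an array of directions *special* if, for some parameter value, all $s$ vectors are nonzero and each is orthogonal to the $g$ directions of its site. If $gs>D$, the special arrays form a semialgebraic set of less than full dimension.

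Only finitely many polynomial mappings occur below, and they depend only on $L^*$, $Q$ and $k$. We can therefore choose a small open ball for each direction so that no array drawn from these balls is special for any of the mappings with $gs>D$.

The set $X$ has a marked point $x$ near the center of each site. For each direction ball of that site it also has two points $x+\varepsilon v'$ and $x-\varepsilon v''$, with $v'$ and $v''$ in the ball. Take $\varepsilon$ small enough to keep them in the site. All choices range over open sets, so $X$ can be put in general position. It has $Qk(2g+1)$ points.

Suppose a network is $k$-neighborly on $X$. For each cluster take an affine function $f$ of the outputs that vanishes at its $k$ marked points and is positive on the rest of $X$. On a flat site of the cluster, $f$ is affine in the input. Its gradient $a$ satisfies $a\cdot v'>0>a\cdot v''$. Hence $a$ is nonzero and is orthogonal to some vector in each direction ball of the site. Consequently, if the gradients at $s$ flat sites are values of one of our mappings with $D$ parameters, then

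$$gs\le D.\tag{4}$$

To prove (3), specify the flat sites and the linear piece used by each neuron on each of them. There are finitely many possibilities. The gradients are then polynomials in the weights and in $m$ coefficients per cluster. Thus

$$g(Qk-H)\le \mathrm{Wgt}(L^*)+Qm .$$

Take $g=\lceil 2m/k\rceil$, so that $2m\le gk\le3m$. Then $Qgk\le 2gH+2\,\mathrm{Wgt}(L^*)$. This holds whenever $Qk(2g+1)\le N_k$, so

$$N_k\le 6gH+6\,\mathrm{Wgt}(L^*)+9m,$$

which gives (3).

For (2) we may assume $k\le d$, since $N_k$ is nonincreasing in $k$. Put $w=L_{K-1}+1$. Discard the clusters on which an early neuron bends. Then, as long as some neuron of the last hidden layer bends on more than $2w$ remaining clusters, discard those clusters too.

After $r$ such steps the number discarded is at least $2rw$. By Lemma 2 it is at most $E+rw$. Hence at most $2E$ clusters are ever discarded. At the end there are at most $2wL_K=2\Lambda$ pairs consisting of a remaining cluster and a neuron that bends on it.

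On a remaining cluster, $f$ is an affine function of the input plus a linear combination of the neurons that bend there. Specify these clusters and neurons, as well as the flat sites and linear pieces. The gradients on the flat sites of remaining clusters are then polynomials in at most $H+Qd+2\Lambda$ parameters. By (4),

$$g(Qk-2Ek-H)\le H+Qd+2\Lambda .$$

Take $g=\lceil2d/k\rceil$, so that $2d\le gk\le3d$. Then $Qgk\le12dE+8gH$, and as before

$$N_k\le36dE+24gH+9d.$$

Since $g\le3d/k$ and $d\le H$, this gives (2). ∎

## 4. NEIGHBORLY MAPPINGS

Each construction first confines every relation to a few points. It then supplies enough functions to interpolate on those points.

**LEMMA 3**

Let $q\ge2^{17}k^4$. Suppose a finite set is divided into groups, arranged in at most $q^2$ rows of at most $q$ groups each. There are eight colorings of the groups by $q$ colors, each injective on every row, with the following property.

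Let $\mu$ be positive at no more than $k$ points. Suppose that on each of the $8q$ color classes, $\mu$ either vanishes or takes both signs. Then the support of $\mu$ meets fewer than $2k$ groups. If the groups are single points, then $\mu=0$.

**Proof.** Color the rows by independent random injections. Fix $r\le2k$ groups and reveal their $8r$ colors in turn. Each repeats an earlier color of the same coloring with conditional probability at most $4k/q$. The probability that some $r$ groups give at least $4r$ repetitions is therefore at most

$$q^{3r}\,2^{8r}(4k/q)^{4r}\le2^{-r}.$$

So there are colorings in which any $r$ groups, $1\le r\le2k$, meet more than $4r$ classes.

Every class meeting the support contains a positive point, so there are at most $8k$ such classes. Hence the support meets $r<2k$ groups. If $r\ge1$, these groups have $8r$ incidences with more than $4r$ classes, and some class contains just one of them. If that group is a single point, $\mu$ cannot take both signs on the class. ∎

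With one hidden layer our basic device is a *wedge*. This is a set $\{x\in X:h(x)h'(x)<0\}$, where $h$ and $h'$ are affine. The three-neuron function

$$h_++h'_+-(h+h')_+$$

is positive on the wedge and zero elsewhere. Any $d$ or fewer points of $X$ form a wedge, because a thin slab contains them and no others.

Order $X$ by a linear function that is injective on it, and divide it into consecutive *blocks* of $d^3$ points, the last possibly smaller. A family of wedges *guards* $U\subset X$ *with loss* $\lambda$ if the following holds. For every $S\subset X$ with $|S|\le k$ and every block $B$, all but at most $\lambda$ points of $U\cap B$ lie in a wedge of the family that misses $S$.

**LEMMA 4**

Fix integers $d,g\ge2$ and $k\ge1$, and fix $\eta>0$. Let $X$ be an $N$-set in general position, with $N$ sufficiently large. Every $U\subset X$ with $|U|\ge\eta N$ has a subset of at least $|U|/64$ points that is guarded with loss $16kg$ by at most $|U|/(dg)$ wedges.

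**Outline of Proof**

Rotate a hyperplane about $d-1$ points of $U$. If points of the same block are usually met far apart, long arcs of a few such rotations serve as wedges. Otherwise, one hyperplane can be advanced across about $g$ points in each of a fixed fraction of $d$ blocks. A Ramsey argument selects these motions so that the wedges serving any one block are disjoint. Appendix A gives the full proof.

**THEOREM 2**

If $N$ is sufficiently large in terms of $d$ and $k$, every $N$-set in general position in $R^{(d)}$ has a $k$-neighborly mapping given by one hidden layer of at most $CN\min(k,d)/d^2$ neurons.

**Proof.** Carry the input coordinates, and gate $1,x_1,\dots,x_d$ at each block boundary. This takes at most $CN/d^2+d$ neurons. Every relation now annihilates the affine functions on each block separately.

Put $G=d/(2048k)$, $\theta=63/64$ and $g_r=\lfloor G\theta^{r/2}\rfloor$. Start with $U_0=X$. While $g_r\ge2$ and $|U_r|\ge N/G^2$, apply Lemma 4 to $U_r$ with $g=g_r$. Delete the guarded subset to obtain $U_{r+1}$.

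We have $|U_r|\le\theta^rN$ and $\sum_r\theta^{r/2}\le128$. Hence the losses total at most $2048kG=d$, and at most $256N/(dG)$ wedges are used. Include all their wedge functions.

The remaining set $U$ has at most $\min(N,4N/G^2)\le N\min(1,2/G)$ points. Arrange them in $d$ rows and apply Lemma 3, with single points as groups and

$$q=\max(\lceil |U|/d\rceil,\ 2^{17}k^4,\ d).$$

Each color class has at most $d$ points and is therefore a wedge. Include these wedge functions, using at most $24q$ neurons. By Lemma 3, every relation vanishes on $U$.

By $(*)$, a relation is now supported on at most $d$ points of each block. These points are affinely independent, so the relation is zero. Lemma 1 applies. Adding the neuron counts, and noting that Lemma 4 is not used when $G<2$, gives the stated bound. ∎

**THEOREM 3**

For each $d$ and $k$ there is an integer $n_0$ with the following property. Suppose every hidden layer has at least $n_0$ neurons, and either

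- $K=1$ and $m\ge L_1$, or
- $K\ge2$, $m\ge20k$ and $L_{K-1}\le L_K^2$.

Then $c\,\Phi\le N_k(L^*)\le C\,\Phi$, where

$$\Phi=\min\{\,dE+\max(1,d/k)\Lambda,\ (m/k)H\,\}.$$

For $K\ge2$, $n_0$ may be taken polynomial in $d$ and $k$.

**Outline of Proof**

The upper bound follows from Theorem 1, and the case $K=1$ from Theorem 2. For $K\ge2$, divide $X$ into at most about $cH$ consecutive groups of $g$ points. At most $16k$ outputs confine every relation to fewer than $2k$ groups. Another $2kg$ outputs interpolate on those groups. The input coordinates suffice for this when $2kg\le d$. Otherwise the early layers are used to give each run of $d+1$ points its own affine functions. Appendix B gives the full proof.

Table 1 specializes Theorem 3 to hidden layers of a common width $n\ge n_0$.

TABLE 1. Capacity per Hidden Weight.

| Hidden layers | Output dimension | Order of $N_k/H$ |
|---|---|---|
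| 1 or 2 | $m=n$ | $\max(1,d/k)$ |
| 3 or more | $m=n$ | $d$ |
| 2 | $m\ge20k$ | $\max(1,\min(d,m)/k)$ |
| 3 or more | $m\ge20k$ | $\min(d,m/k)$ |

**Remarks**

If the outputs could be placed freely, $2k$ dimensions would suffice for every $N$, by Example 1. For a wide PLN with three or more equal hidden layers, the capacity is instead proportional to $m$ throughout the range $20k\le m\le kd$.

These are worst-case results. The sets in Theorem 1 are tightly clustered, and the constructions place no bound on the size of the weights.

## 5. SUMMARY

We have determined, up to absolute constants and under the hypotheses of Theorem 3, how many points a PLN can be guaranteed to make $k$-neighborly. When there are enough outputs, a weight entering the last hidden layer accounts for about $\max(1,d/k)$ points, and an earlier weight for about $d$. The difference arises because a bend in the last layer adds only one function on a small cluster. Later neurons can use an earlier bend to add a whole space of affine functions.

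Matching bounds remain open for narrow hidden layers, for $L_{K-1}$ much larger than $L_K^2$, and for a single hidden layer followed by few outputs.

## Appendix A

## PROOF OF LEMMA 4

We use three published results.

- **Erdős's theorem** (Reference 13). Fix $d$ and $T$. A $d$-uniform hypergraph on at most $N$ vertices, containing no complete $d$-partite hypergraph with classes of size $T$, has $o(N^d)$ edges.
- **The product Ramsey theorem** (Reference 14). Fix $d$, $T'$ and a number of colors, and let $T$ be large. Color each way of choosing a pair from each of $d$ sets of size $T$. Then there are subsets of size $T'$ on which the coloring is constant.
- **The $\epsilon$-net bound** (Reference 15). Suppose a family of events in a finite probability space has at most $\Pi$ traces on any $2M$ points, where $M\ge8/\epsilon$. The probability that $M$ independent samples all miss some event of the family having probability at least $\epsilon$ is at most $2\Pi\,2^{-\epsilon M/2}$.

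Choose $M\ge\max(64,2dg/\eta)$ such that $2(2M^3+1)^k2^{-M/16}\le1/2$, and put $R=M^2$.

**Pencils and Windows**

Let $P$ be a set of $d-1$ points of $X$. The affine functions vanishing on $P$ form a two-dimensional space, the *pencil* of $P$. Fix a basis $\alpha,\beta$ for it such that $\beta$ has no zero on $X\setminus P$. By general position, $\alpha/\beta$ is injective on $X\setminus P$.

Order this set by $\alpha/\beta$ and cut it into consecutive *windows* of $R$ points, the last possibly smaller. Every window is a wedge, since it has the form $\{(\alpha-\lambda\beta)(\alpha-\lambda'\beta)<0\}$.

Call the nonempty intersections of $U$ with the blocks *parts*. A point $x\in U\setminus P$ is *crowded* for $P$ if its window contains at least $2g$ points of its part. Otherwise it is *lonely*.

Given $d$ distinct parts, choose a uniform point $x_j$ from each and a uniform index $i$. The parts form a *dense* tuple if $x_i$ is crowded for $\{x_j:j\ne i\}$ with probability at least $1/4$.

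**Claim.** There is a $T$, independent of $N$, with the following property. Let $\mathcal A_1,\dots,\mathcal A_d$ be disjoint families of $T$ parts, such that all tuples in $\mathcal A_1\times\dots\times\mathcal A_d$ are dense. Then some nonempty union $Y$ of these parts has a subset of at least $|Y|/32$ points that is guarded with loss $kg$ by at most $|Y|/(2dg)$ wedges.

We prove the claim in three steps.

**Step 1: Making the Families Homogeneous**

Label the points of each part $A$ by $1,\dots,|A|$, and order each family. Let $e=(A_1,\dots,A_d)$ be a tuple from the product. A *line of direction $i$* is a choice of one label in each $A_j$ with $j\ne i$. It determines a pencil.

The *type* of $e$ records the sizes of its parts. For each $i$ and each line of direction $i$, it also records which labels of $A_i$ share a window, and their positions in their windows.

A *probe of direction $i$* consists of a line of that direction, a label of $A_i$, and a position in the window containing that label. The value $z(e)$ of the probe $z$ is the point of $X$ in that position.

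The *pattern* of two tuples records, for each $i$, whether the $i$th part of the first precedes, equals or follows that of the second.

The numbers of types and probes are bounded independently of $N$. Color a choice of two parts from each family by the types of all tuples formed from them, together with all equalities among their probe values. Apply the product Ramsey theorem and discard the last part of each resulting family. The discarded part serves to complete a pair when two tuples share a coordinate.

For large $T$ we obtain families of any prescribed size in which all tuples have the same type, and in which the truth of $z(e)=z'(e')$ depends only on $z$, $z'$ and the pattern of $(e,e')$. There are three consequences.

**(a)** If $z$ has direction $i$, and $e$ and $e'$ differ in coordinate $i$, then $z(e)\ne z'(e')$ for every probe $z'$.

Otherwise, choose one $e'$ and $R+1$ tuples $e$ that differ from one another only in coordinate $i$, all forming the given pattern with $e'$. The probe $z$ uses the same pencil for all of them. Its windows all contain $z'(e')$, so they coincide. This window meets $R+1$ different parts, which is impossible.

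**(b)** If $z$ has direction $i$, then $z(e)$ lies in no part $A_j$ of $e$ with $j\ne i$.

Indeed, change only the $i$th part of $e$ to obtain $e'$. Every point of $A_j$ is a probe value of $e'$, so (a) applies.

**(c)** If $z(e)=z'(e')$ for some $e$ and $e'$, then $z$ and $z'$ agree on every single tuple.

Choose $e^1,e^2,e^3$ so that $(e^1,e^2)$, $(e^1,e^3)$ and $(e^2,e^3)$ all have the pattern of $(e,e')$. Then

$$z(e^2)=z'(e^3)=z(e^1)=z'(e^2).$$

Homogeneity extends this equality to every tuple.

**Step 2: Walks and Their Wedges**

Fix a line of direction $i$. Within each window, divide the points of $A_i$ into consecutive *runs* of $2g$, with fewer than $2g$ left over. At least half of the crowded points lie in runs.

The *place* of a label is its position in its run, and leftover labels are given place $1$. Define an involution that exchanges places $j$ and $j+g$ in each run, for $1\le j\le g$, and fixes the leftovers. All of this depends only on the common type.

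Let $\Gamma$ be the set of label vectors $(u_1,\dots,u_d)$. The *walk* from $v\in\Gamma$ has $d$ steps. Step $i$ applies to the $i$th label the involution of the line given by the other current labels.

Each step permutes $\Gamma$. Hence each pair consisting of a line of direction $i$ and a label of $A_i$ starts step $i$ of exactly one walk. Since the tuples are dense, at least $d|\Gamma|/8$ of all the steps move their label.

For a tuple $e$, realize the walk as follows. Begin with a nonzero affine function $h$ vanishing at the $d$ starting points. Before step $i$, the current function has the form $\kappa(\alpha-\lambda\beta)$ in the pencil of that step. Replace it by the function $\kappa(\alpha-\lambda'\beta)$ that vanishes at the new point. Let $h'$ be the final function. The wedge of the walk is $\{hh'<0\}$.

The starting and ending points are not in this wedge. Any other point of $X$ changes sign at step $i$ exactly when it lies strictly between the old and new points in the order of that pencil. Call this set of points the *interval* of the step. It consists of the values of a fixed set of probes of direction $i$.

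The wedge is therefore contained in the union of the $d$ intervals. If step $i$ moves its label, its interval contains $g-1$ points of $A_i$. By (b) these points change sign at no other step, so they lie in the wedge.

**Step 3: Assigning the Parts**

Take a prime $\pi>\max(d,|\Gamma|)$ and give the vectors $v\in\Gamma$ distinct residues $\bar v$ modulo $\pi$. For each line $\ell$, place $j\le 2g$ and residue $\tau$, select a different part $A(\ell,j,\tau)$ from the family corresponding to the direction of $\ell$. Let $Y$ be their union. There are $|\Gamma|/|A_i|$ lines of direction $i$, so

$$|Y|=2gd\pi|\Gamma|.$$

For each $v\in\Gamma$ and residue $\tau$, form the tuple whose $i$th part is

$$A(\ell_i,\ j_i,\ \tau+i\bar v).$$

Here $\ell_i$ and $j_i$ are the line and starting place of step $i$ in the walk from $v$. Take the wedge of this walk in this tuple. This gives $\pi|\Gamma|=|Y|/(2dg)$ wedges. Tuples belonging to different pairs $(v,\tau)$ share at most one part, since two of the residues $\tau+i\bar v$ determine $\tau$ and $\bar v$.

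Fix a selected part, with line $\ell$ of direction $i$ and place $j$. For each run on $\ell$, exactly one of our wedges uses this part in a step starting at place $j$ of that run. Assign to that wedge the $g-1$ points of the run lying in the interval of the step.

The wedges obtained from different runs of this part are disjoint. Their tuples agree only in coordinate $i$, so by (a) a common point would lie in the two intervals of direction $i$. By (c), those intervals would then meet within a single tuple. But they belong to different runs on the same line.

A set of $k$ points therefore meets at most $k$ of the wedges assigned to any one part. So the assigned points are guarded with loss $kg$. Their number is at least

$$(g-1)\,\pi d|\Gamma|/8\ \ge\ |Y|/32 .$$

This proves the claim.

**Completion of the Proof**

Apply the claim repeatedly, deleting the parts of $Y$ each time, until it no longer applies. If at least half of $U$ has been deleted, the lemma follows.

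Otherwise let $U^*$ be the remainder, so that $|U^*|\ge|U|/2\ge\eta N/2$. By Erdős's theorem its parts form $o(N^d)$ dense tuples. Parts have at most $d^3$ points. Hence $d$ independent uniform points of $U^*$ lie, with probability $1-o(1)$, in distinct parts forming a tuple that is not dense.

Let $P$ be a uniform $(d-1)$-subset of $U^*$. By symmetry, for large $N$ an independent uniform point of $U^*$ is lonely for $P$ with probability at least $1/2$. So at least a third of the points $x\in U^*$ are lonely with probability at least $1/4$.

For such an $x$, and each $S\subset X$ with $|S|\le k$, consider the event

$$\mathcal E(x,S)=\{P:\ x\text{ is lonely and its window misses }S\}.$$

On any $2M$ choices of $P$, this event is determined by the intersection of $S$ with at most $2MR$ points. There are therefore at most $(2MR+1)^k$ traces.

Sample $M$ sets $P$ independently. By the $\epsilon$-net bound, with probability at least $1/2$ the sample meets every event $\mathcal E(x,S)$ of probability at least $1/8$. Fix a sample that does this for at least half of the points $x$ under consideration. These points form a set $U'$ with $|U'|\ge|U|/12$.

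Take all windows of the sampled pencils as wedges. For large $N$ their number is at most $N/M+M\le|U|/(dg)$.

Suppose $x\in U'$ lies in no chosen window missing $S$. Then $\mathcal E(x,S)$ has probability less than $1/8$. Hence, with probability at least $1/8$, $x$ is lonely and its window meets $S$. For each $P$, at most $2kg$ points of any one part are lonely and lie in windows meeting $S$. Taking expectations, each part contains at most $16kg$ such points $x$. Thus $U'$ is guarded with loss $16kg$. ∎

## Appendix B

## PROOF OF THEOREM 3

Take $n_0\ge\max(kd,\,d(d+1),\,20k)$.

If $m\ge kd$, the first expression in $\Phi$ is the smaller, and (2) gives the upper bound. If $m<kd$, then $K\ge2$ and $\mathrm{Wgt}(L^*)\le3H$. In this case (2) and (3) together give the upper bound.

For $K=1$ we have $\Phi=\max(1,d/k)(d+1)L_1$, and the lower bound follows from Theorem 2.

Assume from now on that $K\ge2$. Every further requirement on $n_0$ will be polynomial in $d$ and $k$. Fix a linear function $t$ that is injective on $X$. A *cut* is a real number that is not a value of $t$ on $X$. A set of cuts divides $X$ into consecutive groups.

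**LEMMA 5**

Let $K\ge3$. Let $V_0$ be the space of constants or the space of affine functions, and let $\delta=\dim V_0$. Let $f$ have $\rho\le(4k+1)(d+1)$ coordinates. Suppose each coordinate agrees with a member of $V_0$ on each group determined by a set of at most $c_1E/(\rho\delta)$ cuts. Then $f$ can be made available at layer $K-1$, using at most a sixth of each layer.

**Proof.** Write

$$f=f_0+\sum_\xi\Delta_\xi\,\mathbf 1[t>\xi],$$

where $\xi$ runs over the cuts and the coordinates of $f_0$ and $\Delta_\xi$ lie in $V_0$. In each layer reserve $d+\rho$ neurons to carry the input and a running sum.

Layers $j$ and $j+1$ can add $ab$ consecutive terms to the sum, where

$$a=\lfloor L_j/(24\delta)\rfloor,\qquad b=\lfloor L_{j+1}/(24\rho)\rfloor .$$

To see this, divide the $t$-axis into $a$ slabs, each containing $b$ of these cuts. Pad with zero terms if necessary. Layer $j$ gates a basis of $V_0$ at the slab boundaries, using at most $2\delta a$ neurons. Every function that agrees with a member of $V_0$ on each slab is then available.

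One such function is the total contribution of the cuts in preceding slabs. For each $r\le b$, the $r$th cut $\xi$ of the current slab and its coefficient $\Delta_\xi$ are available in the same way. Layer $j+1$ gates $\Delta_\xi$ by $t-\xi$, using $2\rho b$ neurons in all.

Use either the pairs with $j$ odd or those with $j$ even, where $1\le j\le K-2$. One choice accounts for at least half of $\sum_{j=1}^{K-2}L_jL_{j+1}$, and this sum is at least $E/3$. ∎

**LEMMA 6**

Let $K\ge3$. Take at most $c_1E$ cuts, and let $\gamma(x)$ be the number of cuts below $t(x)$. All functions $\gamma^b\ell$, with $0\le b\le4k$ and $\ell$ affine, can be made available at layer $K$ using at most a third of each layer.

**Proof.** Put $\rho=(4k+1)(d+1)$ and $q=\rho(d+1)$. Write $\gamma=qi+j$ with $0\le j<q$.

Lemma 5, applied to one piecewise constant function, makes $j$ available at layer $K-1$. The $\rho$ functions $i^b,\ i^bx_1,\dots,i^bx_d$ change their formulas at no more than $c_1E/q$ cuts. A second application makes them available too.

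In layer $K$, gate each of these functions by $j-r+\frac12$, for $0\le r<q$. This takes $2q\rho\le L_K/3$ neurons. Differences give their products with $\mathbf 1[j=r]$. Expanding $(qi+r)^b$ and summing over $r$ gives $\gamma^b\ell$. ∎

**Confining the Relations**

We show that there is a constant $c_2$ with the following property. Suppose $X$ is divided into groups by at most $c_2H$ cuts. Then, using at most a third of each layer, we can compute at most $16k$ outputs whose relations are supported on fewer than $2k$ groups. If the groups are single points, all relations vanish.

If $E>\Lambda$, then $K\ge3$. Use $\gamma,\dots,\gamma^{2k}$ from Lemma 6 and apply Example 1.

If $E\le\Lambda$, put

$$q=\lfloor L_K/100\rfloor,\qquad a=\min(\lfloor L_{K-1}/12\rfloor,\ q^2).$$

Since $L_{K-1}\le L_K^2$, we have $aq\ge cH$. For small $c_2$ the groups therefore fit into at most $a$ consecutive rows of at most $q$ groups. Take colorings $h_1,\dots,h_8$ from Lemma 3, with values in $\{1,\dots,q\}$.

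Carry $t$ to layer $K-1$, and in that layer gate the constant $1$ at the row boundaries. All functions constant on rows are then available. A color class contains at most one group from each row. Its indicator is thus $\mathbf 1[t>\alpha]-\mathbf 1[t>\beta]$, where $\alpha$ and $\beta$ are cuts depending only on the row.

Layer $K$ computes all these indicators with at most $32q$ neurons. Hence the $16k$ functions $h_e^b$, for $1\le e\le8$ and $1\le b\le2k$, are available. By Example 1, every relation sums to zero on each color class. Lemma 3 gives the assertion.

**Removing the Relations**

Let $|X|=N\le c_3\Phi$, where $c_3$ is small relative to $c_1$ and $c_2$. Divide $X$ into consecutive groups of

$$g=\lceil N/(c_2H)\rceil$$

points, the last possibly smaller. This uses at most $c_2H$ cuts. Compute the outputs just described. If $g=1$, Lemma 1 finishes the proof.

Suppose $g\ge2$. Then $g\le2N/(c_2H)$. Since $\Phi\le H\min(d,m/k)$, a small $c_3$ ensures

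$$g\le d,\qquad 2kg\le m/5\le m-16k .$$

Using another third of each layer, we make available a space $V'$ that interpolates arbitrary values on any $2k$ groups. There are two cases.

*Case 1: $K\ge3$ and $N\le c_1dE$.* Apply Lemma 6 with a cut after every $d+1$ points. Any $2k$ groups meet at most $4k$ of the resulting pieces. Polynomials in $\gamma$ of degree less than $4k$ isolate these pieces from one another, and affine functions interpolate on each piece. Let $V'$ be the span of the functions $\gamma^b\ell$.

*Case 2: otherwise.* Either $dE<N/c_1$, or $K=2$ and $dE\le\Lambda$. In both situations $N\le c_3\Phi$ gives

$$N\le2c_3\max(1,d/k)\Lambda .$$

Hence $g\le(4c_3/c_2)\max(1,d/k)$. Since $g\ge2$, a small $c_3$ forces $2kg\le d$. Let $V'$ be the affine functions of the input, which are carried by $d$ neurons per layer. They interpolate on any $2k$ groups by general position.

In either case, $2kg$ generic members of $V'$ still interpolate on every union of at most $2k$ groups. Indeed, such a union has at most $2kg$ points, and each of the finitely many unions excludes only a proper algebraic set of choices.

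Add these functions as outputs. There are now at most $16k+2kg\le m$ outputs. Any relation is supported on fewer than $2k$ groups and annihilates every function on their union, so it is zero. By Lemma 1 the mapping is $k$-neighborly. ∎
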